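# Finite termination of a feasible Newton method for the KKT system of affine variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT system of an affine variational inequality over a minimally described polyhedron $X\subset R^n$ is written as a Fischer–Burmeister equation. Each minimum-norm Newton step is projected so that the point lies in $X$ and the inequality multipliers are nonnegative. We show that the dihedral angles of $X$ decide whether this method is finite. Suppose that no angle is obtuse, the mapping is monotone, and two exceptional generalized gradients are avoided. Once two consecutive residuals are below a problem-dependent threshold, an exact solution is then found in at most $n+1$ further steps. Nonsingularity, uniqueness and strict complementarity are not required. For strongly monotone mappings on the same polyhedra, a least-index choice of the Newton matrices gives termination from every feasible starting point. If $X$ has an obtuse angle, both statements fail, and for $\dim X\ge3$ the convergence can be linear with any prescribed ratio.

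*Key words:* Variational inequality problem, KKT system, projected Newton method, finite termination, acute-angled polyhedron.

## 1. Introduction

Let $F(x)=Mx+q$ and let

$$X=\{x\in R^n\mid Bx=c,\ s(x):=b-Ax\ge0\},\qquad B\in R^{p\times n},\ A\in R^{m\times n}.$$

The affine variational inequality problem asks for $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X.\tag{1.1}$$

We assume throughout that the description of $X$ is *minimal*: $B$ has full row rank, some $x^\circ\in X$ has $s(x^\circ)>0$, and no inequality is redundant. Every nonempty polyhedron has such a description.

Put $w=(x,y,z)$ and $L(w)=Mx+q+B^Ty+A^Tz$. The KKT system of (1.1) is

$$L(w)=0,\quad Bx=c,\quad s(x)\ge0,\quad z\ge0,\quad s(x)^Tz=0.\tag{1.2}$$

With the Fischer–Burmeister function $\phi(u,v)=\sqrt{u^2+v^2}-u-v$, it becomes

$$H(w):=\begin{pmatrix}L(w)\\ Bx-c\\ \Phi(w)\end{pmatrix}=0,\qquad \Phi_i(w):=\phi(s_i(x),z_i).\tag{1.3}$$

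Facchinei, Fischer and Kanzow [5] studied (1.3), for nonlinear data, as an unconstrained equation. The constraint $z\ge0$ was added in [6]. Tong and Xiao [18] imposed $x\in X$ as well, since $F$ may be undefined or lose monotonicity outside $X$. Their iterates therefore lie in

$$\Omega=X\times R^p\times R^m_+.$$

Building on [14, 16], they combine a projected gradient step with a projected trust region step. For a large radius, and with the shortest solution of the subproblem, the latter is

$$w^{k+1}=P_\Omega\big(w^k-V_k^\dagger H(w^k)\big),\tag{1.4}$$

where $V_k$ is a generalized Jacobian of $H$ at $w^k$. They obtain quadratic convergence to a BD-regular solution, which is the rate that holds without the projection.

For affine problems one may hope for an exact solution. Fischer and Kanzow [7] proved local finite termination of Newton's method for the piecewise affine minimum-function formulation, under a nonsingularity condition. See also [8] for M-matrices and [15] for a semismooth\* method with regular linearizations. Without regularity, exact solutions are obtained by estimating the optimal index partition and then solving a linear system [19, 10, 17]. Near nonisolated solutions, the LP-Newton method [4] converges quadratically under suitable error bound conditions, at the cost of one linear program per step. The cheaper projected Levenberg–Marquardt method has only a linear rate under a constrained error bound [1].

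The mapping (1.3) is not piecewise affine, and Newton's method for it is in general infinite, even if $z$ is projected (Example 1). This leads to two questions:

(1) can the full projection in (1.4) make the iteration finite, and for which sets $X$?

(2) if so, is regularity of the solution needed?

We show that the relevant sets are exactly the polyhedra without obtuse dihedral angles. They include orthants, boxes, standard simplices and their Cartesian products. For monotone problems on these sets no regularity is needed, provided that two exceptional generalized gradients of $\phi$ are avoided. In that case (1.4) cannot drive the residual to zero without terminating. It uses no estimate of the index partition and solves one linear least squares problem per step. To our knowledge, neither question has been considered before.

Section 2 describes the effect of the angle condition on one step. Section 3 proves the termination theorems, and Section 4 their converse. Section 5 contains examples on the assumptions, and Section 6 concludes.

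Our notation is as follows. The norm is Euclidean, $P_C$ is the projection onto $C$, and $V^\dagger$ is the Moore–Penrose inverse. We write $s,s^+,\hat s$ for $s(x),s(x^+),s(\hat x)$, and so on. The $i$th row of $A$ is $a_i^T$, and $\bar a_i$ is the projection of $a_i$ onto $\ker B$. Thus $\bar a_i$ is an outer normal of the facet $X_i=\{x\in X\mid s_i(x)=0\}$. The mapping $F$ is monotone (strongly monotone) on $X$ exactly when $M$ is positive semidefinite (positive definite) on $\ker B$. Symmetry of $M$ is not assumed. A KKT point is *BD-regular* if all matrices in the B-subdifferential $\partial_BH$ at that point are nonsingular.

## 2. Angle Conditions

By [18, Lemma 2.1], every generalized Jacobian of $H$ at $w$ has the form

$$V=\begin{pmatrix}M&B^T&A^T\\ B&0&0\\ D_\alpha A&0&-D_\beta\end{pmatrix},\qquad D_\alpha=\mathrm{diag}(\alpha_i),\quad D_\beta=\mathrm{diag}(\beta_i),\tag{2.1}$$

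where

$$\alpha_i=1-\frac{s_i}{\sqrt{s_i^2+z_i^2}},\qquad \beta_i=1-\frac{z_i}{\sqrt{s_i^2+z_i^2}}\qquad\text{if }(s_i,z_i)\ne0,$$

and $(1-\alpha_i)^2+(1-\beta_i)^2\le1$ otherwise. We call any such $V$ a *Newton matrix* at $w$.

The numbers $\alpha_i,\beta_i$ are nonnegative and not both zero. The pair $(\alpha_i,\beta_i)$ is $(1,0)$ if $s_i=0<z_i$, and $(0,1)$ if $z_i=0<s_i$. We call $V$ *proper* if $\alpha_i\beta_i>0$ whenever $s_i=z_i=0$. This removes only the two points $(1,0)$ and $(0,1)$ from the disc of possible choices.

Since $\phi(s_i,z_i)=-\alpha_is_i-\beta_iz_i$, for every $w^+$ we have

$$H(w)+V(w^+-w)=\big(L(w^+),\ Bx^+-c,\ -D_\alpha s^+-D_\beta z^+\big).\tag{2.2}$$

Hence the Newton system at $w$ is

$$L(w^+)=0,\qquad Bx^+=c,\qquad \alpha_is_i^++\beta_iz_i^+=0\quad(i=1,\dots,m).\tag{2.3}$$

Two facets are *adjacent* if they meet in a nonempty face of dimension $\dim X-2$. The polyhedron is *acute-angled* if $\bar a_i^T\bar a_j\le0$ for all adjacent facets $X_i,X_j$, that is, if no dihedral angle exceeds $\pi/2$. The bounded acute-angled polyhedra are the orthogonal products of acute-angled simplices (Coxeter [3]).

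The first two parts of the next lemma are classical. The idea of the third underlies the projection algorithms in [11, 13]. We include the short proofs.

**Lemma 2.1** *Let $X$ be acute-angled. Then:*

(i) *$\bar a_i^T\bar a_j\le0$ for all $i\ne j$;*

(ii) *for each $x\in X$, the vectors $\bar a_i$ with $s_i(x)=0$ are linearly independent;*

(iii) *if $Bu=c$ and $s_i(u)\le0$, then $s_i(P_X(u))=0$.*

*Proof.* (i) Take $x$ in the relative interior of $X_j$, and choose $\tau>0$ so that $x'=x+\tau\bar a_i$ satisfies $s_i(x')=0$. For every facet $X_l$ adjacent to $X_i$ we have $s_l(x')\ge s_l(x)\ge0$. These inequalities describe $X_i$ within its affine hull, so $x'\in X_i$. Thus $0\le s_j(x')=-\tau\bar a_i^T\bar a_j$.

(ii) A linear relation between the active normals can be written as

$$v:=\sum_{\lambda_i>0}\lambda_i\bar a_i=\sum_{\lambda_j<0}|\lambda_j|\bar a_j.$$

Taking the inner product of the two sums and using (i) gives $v=0$. But $\bar a_i^T(x-x^\circ)=s_i(x^\circ)>0$ for every active $i$. So both sums are empty.

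(iii) Put $x=P_X(u)$. As $u-x\in\ker B$, we have $u-x=\sum_j\lambda_j\bar a_j$ with $\lambda_j\ge0$ and $\lambda_js_j(x)=0$. If $s_i(x)>0$, then $\lambda_i=0$ and

$$s_i(u)=s_i(x)-\sum_{j\ne i}\lambda_j\bar a_i^T\bar a_j>0,$$

a contradiction. □

We call $w\in\Omega$ *complementary* if $s_iz_i=0$ for all $i$. At such a point $\Phi(w)=0$ and $\|H(w)\|=\|L(w)\|$.

**Theorem 2.1** *Let $X$ be acute-angled. If $w^+$ solves (2.3) for some point and some Newton matrix, then $P_\Omega(w^+)$ is complementary.*

*Proof.* By (2.3), for each $i$ either $z_i^+\le0$ or $s_i^+\le0$. In the first case the projected multiplier is zero. In the second case the projected slack is zero by Lemma 2.1(iii). □

**Remark 2.1** Theorem 2.1 extends to nonlinear problems. Let $F$ be differentiable and $X=\{x\mid g(x)\le0\}$, with convex $g_i\in C^2(R^n)$ and a Slater point. Assume $\nabla g_i(u)^T\nabla g_j(v)\le0$ for all $u,v$ and $i\ne j$, as holds for a ball or a product of balls.

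The last equations of (2.3) then hold for the linearized slacks. By convexity, $z_i^+\le0$ or $g_i(x^+)\ge0$. In the latter case $x'=P_X(x^+)$ satisfies $g_i(x')=0$. Otherwise $x^+-x'$ would be a nonnegative combination of the $\nabla g_j(x')$, $j\ne i$, and

$$g_i(x^+)\le g_i(x')+\nabla g_i(x^+)^T(x^+-x')<0.$$

## 3. Projected Newton Algorithm

We now state the iteration (1.4) formally. It is well defined even if the Newton system is singular or inconsistent.

**Algorithm 3.1** (Projected Newton Algorithm)

**Step 0.** Choose $w^0\in\Omega$ and set $k:=0$.

**Step 1.** If $H(w^k)=0$, stop. Otherwise choose a Newton matrix $V_k$ at $w^k$.

**Step 2.** Put $w^+:=w^k-V_k^\dagger H(w^k)$ and $w^{k+1}:=P_\Omega(w^+)$. Set $k:=k+1$ and go to Step 1.

If (2.3) is solvable, then $w^+$ is the projection of $w^k$ onto its solution set. For $w\in\Omega$ define

$$I(w)=\{i\mid s_i=0\},\qquad J(w)=\{i\mid z_i=0\},\qquad Z(w)=I(w)\cap J(w).$$

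For index sets $I,J$ define the affine set

$$E(I,J)=\{w\mid L(w)=0,\ Bx=c,\ s_I=0,\ z_J=0\}.$$

If $I\cup J=\{1,\dots,m\}$, every point of $E(I,J)\cap\Omega$ is a KKT point.

By (2.1), any $(v,\mu,\zeta)\in\ker V$ satisfies

$$Bv=0,\qquad \alpha_ia_i^Tv=\beta_i\zeta_i,\qquad v^TMv+\sum_i\zeta_ia_i^Tv=0.\tag{3.1}$$

The middle equations imply $\zeta_ia_i^Tv\ge0$ for all $i$.

The next lemma is the main step. For an index with $s_i=z_i=0$, monotonicity makes the single Newton equation imply both $s_i^+=0$ and $z_i^+=0$.

**Lemma 3.1** *Let $F$ be monotone on $X$. Let $w$ be complementary, let $V$ be a proper Newton matrix at $w$, and put $E=E(I(w),J(w))$.*

(i) *If $E\ne\emptyset$, then $E$ is the solution set of (2.3).*

(ii) *Suppose that $X$ is acute-angled and $\hat w\in E\cap\Omega$. Then the next iterate $w'$ is complementary and $\|w'-\hat w\|\le\|w-\hat w\|$. Moreover, either $w'$ is a KKT point or $Z(w')\supsetneq Z(w)$.*

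*Proof.* Write $I,J,Z$ for the index sets at $w$.

(i) The last equation of (2.3) reads $s_i^+=0$ for $i\in I\setminus J$, and $z_i^+=0$ for $i\in J\setminus I$. For $i\in Z$ it holds if $s_i^+=z_i^+=0$. Hence every point of $E$ solves (2.3).

Conversely, any solution differs from a point of $E$ by some $(v,\mu,\zeta)\in\ker V$. All terms in the last equation of (3.1) are nonnegative, so they vanish. For $i\in Z$ we have $\alpha_i,\beta_i>0$, and therefore $a_i^Tv=\zeta_i=0$. Thus the solution lies in $E$.

(ii) By (i), $w^+=P_E(w)$, and $w'=P_\Omega(w^+)$ is complementary by Theorem 2.1. Both projections are nonexpansive and fix $\hat w$, which gives the inequality.

If $w^+\in\Omega$, then $w'=w^+$ is a KKT point. Otherwise there is an index $r$ with $s_r^+<0$ or $z_r^+<0$. Since $w^+\in E$, we have $r\notin Z$, and the other member of the pair $(s_r^+,z_r^+)$ is zero. Hence $s_i^+\le0$ and $z_i^+\le0$ for all $i\in Z\cup\{r\}$. Lemma 2.1(iii) gives $Z\cup\{r\}\subset Z(w')$. □

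**Lemma 3.2** *There are $\delta,\kappa>0$ with the following property. If $w\in\Omega$, $I,J$ are index sets, and $r:=\|(L(w),s_I,z_J)\|\le\delta$, then some $\hat w\in E(I,J)\cap\Omega$ satisfies $\|w-\hat w\|\le\kappa r$.*

*Proof.* The image of $\Omega$ under $w\mapsto(L(w),s_I,z_J)$ is a polyhedron, hence closed. If $E(I,J)\cap\Omega$ is empty, this image has positive distance from the origin. Choose $\delta$ smaller than these finitely many distances.

For the remaining pairs $I,J$, use Hoffman's theorem [9]: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. □

We shall also apply Lemma 3.2 to points $w\in\Omega$ that are not complementary, with

$$I=\{i\mid s_i\le z_i\},\qquad J=\{i\mid s_i>z_i\}.\tag{3.2}$$

For this choice $r\le2\|H(w)\|$. Indeed, for $u,v\ge0$, not both zero,

$$|\phi(u,v)|=\frac{2uv}{u+v+\sqrt{u^2+v^2}}\ge\frac12\min\{u,v\}.$$

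**Lemma 3.3** *Let $F$ be monotone on $X$, and let $w\in\Omega$ satisfy $\|H(w)\|\le\delta/2$. Then (2.3) is solvable for every proper Newton matrix at $w$.*

*Proof.* Lemma 3.2, with the sets (3.2), gives a KKT point $\hat w$ with $\hat s_I=0$ and $\hat z_J=0$. By (2.2), system (2.3) is equivalent to

$$V(w^+-\hat w)=(0,0,e),\qquad e_i=\alpha_i\hat s_i+\beta_i\hat z_i.\tag{3.3}$$

Since $V$ is proper, $\beta_i=0$ implies $s_i=0<z_i$, so that $i\in I$. Likewise $\alpha_i=0$ implies $i\in J$. Hence $e_i=0$ whenever $\alpha_i\beta_i=0$.

Now let $(v,\mu,\pi)\in\ker V^T$, that is,

$$M^Tv+B^T\mu+A^TD_\alpha\pi=0,\qquad Bv=0,\qquad Av=D_\beta\pi.$$

Multiplying the first equation by $v^T$ gives $v^TMv+\sum_i\alpha_i\beta_i\pi_i^2=0$. So $\pi_i=0$ whenever $\alpha_i\beta_i>0$, and $\pi^Te=0$. Thus $(0,0,e)$ is orthogonal to $\ker V^T$ and lies in the range of $V$. □

We can now prove the main theorem. The set of KKT points may be unbounded, and it need not contain a strictly complementary point.

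**Theorem 3.1** *Let $X$ be acute-angled, let $F$ be monotone on $X$, and let Algorithm 3.1 use proper Newton matrices.*

(i) *There is $\varepsilon>0$, depending only on the problem data, such that the algorithm stops at a KKT point within $n+1$ steps of any complementary iterate $w^k$ with $\|H(w^k)\|\le\varepsilon$.*

(ii) *The same conclusion holds for any iterate $w^k$ with $\|H(w^{k-1})\|\le\varepsilon$ and $\|H(w^k)\|\le\varepsilon$. In particular, the algorithm cannot generate an infinite sequence with $H(w^k)\to0$.*

(iii) *Let $w^*$ be a KKT point, and let $N$ be an open ball centered at $w^*$ in which the positive components of $s^*$ and $z^*$ remain positive. From any complementary point of $N$, the algorithm stops within $|Z(w^*)|+1$ steps.*

*Proof.* (i) Let $\ell$ be a Lipschitz constant of $L$, and put

$$C=\max\{1,\kappa\ell\},\qquad\varepsilon=\frac{\delta}{2C^n}.$$

Suppose that $w$ is complementary and $\|H(w)\|\le\delta$. Lemma 3.2, with $I(w)$ and $J(w)$, supplies a point $\hat w$ to which Lemma 3.1(ii) applies. The next iterate $w'$ is complementary, and

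$$\|H(w')\|=\|L(w')-L(\hat w)\|\le\ell\|w-\hat w\|\le C\|H(w)\|.$$

By induction, Lemma 3.1(ii) applies at $w^k,\dots,w^{k+n}$, as long as the algorithm has not stopped. If none of $w^k,\dots,w^{k+n+1}$ were a KKT point, we would get $|Z(w^{k+n+1})|\ge n+1$. This contradicts Lemma 2.1(ii).

(ii) By Lemma 3.3, the Newton system at $w^{k-1}$ is solvable. So $w^k$ is complementary by Theorem 2.1, and (i) applies.

(iii) Every complementary $w\in N$ has $I(w)\subset I(w^*)$ and $J(w)\subset J(w^*)$. Hence Lemma 3.1(ii) applies with $\hat w=w^*$, and the iterates stay complementary and in $N$. Each step except the last enlarges $Z(w^k)$, which is a subset of $Z(w^*)$. □

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $w\in\Omega$ satisfy $\|H(w)\|\le\varepsilon/(2C)$, with the constants from its proof. Define $I,J$ by (3.2). Then the face of $\Omega$ given by $s_I=0$, $z_J=0$ is nonempty. Started at the projection of $w$ onto this face, Algorithm 3.1 stops within $n+1$ steps.*

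*Proof.* By Lemma 3.2, the face contains a KKT point $\hat w$ with $\|w-\hat w\|\le2\kappa\|H(w)\|$. The projection $\tilde w$ is complementary and no farther from $\hat w$. Hence $\|H(\tilde w)\|\le2\kappa\ell\|H(w)\|\le\varepsilon$. □

These $n+1$ steps can be tried at each iterate of any feasible method, without knowledge of $\varepsilon$. The method then becomes finite whenever $\liminf\|H(w^k)\|=0$. This applies, for instance, to the algorithm of [18] when it has a KKT accumulation point.

**Remark 3.1** If $X$ is a box, possibly with infinite bounds, monotonicity can be replaced by sufficiency of $M$ [2]. This means that, for both $T=M$ and $T=M^T$, the inequalities $v_j(Tv)_j\le0$ for all $j$ force equality for all $j$. In Lemma 3.1, $-v_j(Mv)_j$ is the sum of the nonnegative terms $\zeta_ia_i^Tv$ that belong to the bounds on $x_j$. In Lemma 3.3, $-v_j(M^Tv)_j$ is the corresponding sum of the terms $\alpha_i\beta_i\pi_i^2$. All these terms therefore vanish, which is all that the proofs need.

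At a regular solution, neither monotonicity nor properness is required.

**Theorem 3.2** *Let $X$ be acute-angled, let $M$ be arbitrary, and let $w^*$ be a BD-regular KKT point. If $V_k\in\partial_BH(w^k)$ and $w^0\in\Omega$ is sufficiently close to $w^*$, then Algorithm 3.1 reaches $w^*$ in at most two steps.*

*Proof.* The mapping $\partial_BH$ is upper semicontinuous with compact values. So its elements have uniformly bounded inverses near $w^*$. Use (3.3) with $\hat w=w^*$.

As $w\to w^*$, we have $\alpha_i\to0$ if $s_i^*>0$, and $\beta_i\to0$ if $z_i^*>0$. Thus $e\to0$, and $w^1\to w^*$ as $w^0\to w^*$. By Theorem 2.1, $w^1$ is complementary. At a complementary point near $w^*$ these coefficients are exactly zero. Hence $e=0$ there and $w^+=w^*$. □

**Remark 3.2** In the setting of Theorem 3.2, consider the algorithm of [18] with exact subproblem solutions. Suppose that it takes one pure projected Newton step sufficiently near $w^*$. At the resulting iterate $w^k$, its model vanishes only at $w^*$, so its next search direction is $w^*-w^k$. The predicted and actual reductions both equal $\frac12\|H(w^k)\|^2$, and the choice [18, (3.8)] ensures that the tests [18, (3.11)] hold. That algorithm therefore stops at $w^*$ after one more iteration.

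For strongly monotone problems, the two exceptional pairs can be used to obtain global termination without damping. The argument is Murty's least-index argument [12]. The angle condition is what allows (1.4) to carry it out.

**Theorem 3.3** *Let $X$ be acute-angled and let $F$ be strongly monotone on $X$. Then every Newton matrix at every point of $\Omega$ is nonsingular. With the least-index rule described below, Algorithm 3.1 stops at the KKT point within $2^m+1$ steps from every $w^0\in\Omega$.*

*Proof.* Let $(v,\mu,\zeta)\in\ker V$. By (3.1), $v=0$, and $\zeta_i=0$ whenever $\beta_i>0$. The indices with $\beta_i=0$ are active. So $B^T\mu+A^T\zeta=0$ and Lemma 2.1(ii) give $\zeta=0$, and then $\mu=0$.

Choose $V_0$ arbitrarily. Then $w^1$ is complementary; put $W_1=I(w^1)$. Suppose that

$$\{i\mid z_i^k>0\}\subset W_k\subset I(w^k).\tag{3.4}$$

Take $(\alpha_i,\beta_i)=(1,0)$ for $i\in W_k$ and $(0,1)$ otherwise. By (3.4), this defines a Newton matrix at $w^k$. The Newton point depends only on $W_k$. It has $s_i^+=0$ for $i\in W_k$ and $z_i^+=0$ for $i\notin W_k$.

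If $w^+\in\Omega$, it is the KKT point. Otherwise let $r$ be the least index with $\min\{s_r^+,z_r^+\}<0$, and obtain $W_{k+1}$ from $W_k$ by changing the membership of $r$. The positive components of $z^+$ have indices in $W_k\setminus\{r\}$. By Lemma 2.1(iii), $W_k\cup\{r\}\subset I(w^{k+1})$. Hence (3.4) is preserved.

It remains to show that no set $W_k$ recurs. Otherwise there is a cycle. Let $r$ be the largest index changed in it, and let $w',w''$ be Newton points at which $r$ is added and removed, respectively. Consider the products $(s_i'-s_i'')(z_i'-z_i'')$.

- For $i>r$ the product is zero, because the membership of $i$ does not change.
- For $i<r$ it is nonpositive, because both pairs are nonnegative and complementary.
- For $i=r$ it equals $-s_r'z_r''<0$.

But $L(w')=L(w'')=0$ and $Bx'=Bx''$ give

$$(s'-s'')^T(z'-z'')=(x'-x'')^TM(x'-x'')\ge0,$$

a contradiction. □

## 4. Necessity of the Angle Condition

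At an obtuse angle, the projection can release a constraint that the Newton step has just satisfied. The iterates then alternate between two facets.

**Theorem 4.1** *Suppose that $X$ is not acute-angled.*

(i) *There is a mapping $F(x)=x+q$ with a strictly complementary, BD-regular KKT point $w^*$ such that the following holds. From suitable complementary points arbitrarily near $w^*$, Algorithm 3.1 converges to $w^*$ without terminating, for every choice of Newton matrices.*

(ii) *Let $\dim X\ge3$ and $\lambda\in(0,1)$. There are an affine $F$ with symmetric positive semidefinite $M$, a KKT point $w^*$, and complementary points $w^0$ arbitrarily near $w^*$ such that the following holds. For every choice of proper Newton matrices, the algorithm does not terminate and*

$$\|w^k-w^*\|=\lambda^k\|w^0-w^*\|.$$

*Proof.* Let $X_1,X_2$ be adjacent facets with $\bar a_1^T\bar a_2>0$. After a translation, $0$ lies in the relative interior of $X_1\cap X_2$. Then $c=0$, and only the inequalities 1 and 2 are active at $0$. Put

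$$\nu_i=\frac{\bar a_i}{\|\bar a_i\|},\qquad\gamma=\nu_1^T\nu_2\in(0,1),\qquad\sigma=\sqrt{1-\gamma^2},$$

$$t_1=\frac{\gamma\nu_1-\nu_2}{\sigma},\qquad t_2=\frac{\gamma\nu_2-\nu_1}{\sigma}.$$

For $\{i,j\}=\{1,2\}$ we have $\|t_i\|=1$, $\nu_i^Tt_i=0$, $\nu_j^Tt_i=-\sigma$ and $-t_i=\gamma t_j+\sigma\nu_j$. Consequently

$$P_X(v-\tau t_i)=v+\gamma\tau t_j\tag{4.1}$$

for all small $\tau>0$ and all small $v\in\ker B$ orthogonal to $\nu_1,\nu_2$. Indeed, the right-hand side lies in $X_j$, and the difference $\tau\sigma\nu_j$ is an outer normal there. Only inequality $j$ is active at this point.

(i) Take $F(x)=x-a_1-a_2$. The KKT point has $x^*=0$, $y^*=0$, $z_1^*=z_2^*=1$, and $z_l^*=0$ for $l>2$. Near $w^*$ the mapping $H$ is smooth, so the Newton matrix is unique. At $w^*$ it is nonsingular, by (3.1) and the independence of $\bar a_1,\bar a_2$. Hence $\|w^+-w^*\|\le\frac12\|w-w^*\|$ in a small ball around $w^*$, and the same holds for $P_\Omega(w^+)$.

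Let $w\in\Omega$ lie in this ball, with

$$z_l=0\quad(l>2),\qquad s_i=0<s_j,\qquad\{i,j\}=\{1,2\}.\tag{4.2}$$

System (2.3) gives $z_l^+=0$ for $l>2$, $s_i^+=0$, and $s_j^+=-(\beta_j/\alpha_j)z_j^+<0$. Projecting $L(w^+)=0$ onto $\ker B$ shows that $x^+\in\mathrm{span}\{\nu_1,\nu_2\}$. Thus $x^+=-\tau t_i$ with $\tau>0$. By (4.1), the next iterate satisfies (4.2) with $i,j$ exchanged. So the sequence converges to $w^*$ and never reaches it.

The points (4.2) have $s_jz_j>0$, so they are feasible but not complementary. **The word "complementary" describing the starting points in (i) must therefore be replaced by "feasible".** This replacement is necessary, since from a complementary point near this regular solution one step reaches $w^*$. Only the version with feasible starting points is used below.

(ii) Choose a unit vector $f\in\ker B$ orthogonal to $\nu_1,\nu_2$, and choose $\theta>0$ with

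$$\lambda=\frac{1-\gamma\theta^2}{1+\theta^2}.$$

Put $u_i=f-\theta t_i$ and $\Pi=\mathrm{span}\{u_1,u_2\}$. Let $M$ be the orthogonal projector onto $\ker B\cap\Pi^\perp$, and let $q=0$. Then $w^*=0$ is a KKT point.

For small $\tau>0$, consider the complementary point $w=(x,0,0)$ with $x=\tau(f+\gamma\theta t_i)$. Here $I(w)=\{i\}$ and $J(w)=\{1,\dots,m\}$. Since $\nu_i^Tu_i=0\ne\nu_i^Tu_j$, the set $E(I(w),J(w))$ is the line spanned by $(u_i,0,0)$. The point $w$ is not on this line, so it is not a KKT point. By Lemma 3.1(i),

$$x^+=\frac{x^Tu_i}{\|u_i\|^2}\,u_i=\lambda\tau(f-\theta t_i),\qquad y^+=0,\qquad z^+=0.$$

By (4.1), the next iterate has $x'=\lambda\tau(f+\gamma\theta t_j)$. The assertion follows by induction. □

Theorems 3.1, 3.3 and 4.1 give the following characterization.

**Corollary 4.1** *For a minimally described polyhedron $X$, the following are equivalent.*

(a) *$X$ is acute-angled.*

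(b) *For every affine $F$ that is monotone on $X$, Algorithm 3.1 with proper Newton matrices generates no infinite sequence with $H(w^k)\to0$.*

(c) *For every affine $F$ that is strongly monotone on $X$ and every $w^0\in\Omega$, some choice of Newton matrices makes Algorithm 3.1 terminate.*

## 5. Examples

In all examples $X=R^n_+$, so that $s=x$ and $L(w)=F(x)-z$. The number $\tau>0$ is small.

**Example 1** *Both projections are needed.* For $n=1$ and $F(x)=x+1$, system (2.3) gives $x^+=-\beta/(\alpha+\beta)$. This is nonzero whenever $x\ne0$. If only $z$ is projected, the solution $x^*=0$ is therefore never reached from $x^0\ne0$. For $F(x)=x-1$ we get $z^+=-\alpha/(\alpha+\beta)$. If only $x$ is projected, $z^*=0$ is never reached from $z^0\ne0$.

**Example 2** *The bound in Theorem 3.1(iii) is attained.* Let $F(x)=(\mathbf 1^Tx-1)\mathbf 1$ and $w^*=(e_1,0)$, where $e_j$ now denotes a coordinate vector. Then $|Z(w^*)|=n-1$. By Lemma 3.1(i), a step from $(x,0)$, $x\neq0$, shifts the positive components of $x$ equally until they sum to one, and then removes negative parts. This is Michelot's algorithm [11].

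Put $x^{(1)}=(1+\tau)e_1$ and

$$x^{(j+1)}=x^{(j)}-\epsilon_je_{j+1}+2\epsilon_j(e_1+\dots+e_{j+1}),\qquad\epsilon_j=\mathbf 1^Tx^{(j)}-1>0.$$

One step takes $x^{(j+1)}$ to $x^{(j)}$, and $x^{(1)}$ to $e_1$. Exactly $n$ steps are needed from $x^{(n)}$, which tends to $e_1$ as $\tau\to0$.

**Example 3** *Properness is needed in Theorem 3.1.* In Example 2 take $n=2$, $x=(1+\tau,0)$, $z=0$ and $(\alpha_2,\beta_2)=(0,1)$. The next iterate has $x=(1+\tau/2,0)$ and $z=0$. Repeating this choice gives only linear convergence.

**Example 4** *Theorem 3.1 fails for general matrices.* Let

$$F(x)=\big(-\tfrac12x_1-\tfrac14(x_2-1),\ 0\big),$$

and take $\alpha_1=\beta_1$ whenever $x_1=z_1=0$. Start with $z_2=0$, which is preserved, and use the coordinates $(x_1,z_1,x_2-1)$. At $(0,0,\tau)$, the solutions of (2.3) form the line spanned by $(1,-1,2)$, and the next iterate is $\frac\tau3(1,0,2)$. There the line is spanned by $(-1,0,2)$, and the next iterate is $(0,0,\frac25\tau)$. The sequence converges to a KKT point without terminating.

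**Example 5** *One small residual does not keep the next one small.* Let $F(x)=(x_1-x_2-1)(1,-1)^T$, which is monotone. The point $x=(2,1)$, $z=(\tau,0)$ is at distance $\tau$ from a KKT point. System (2.3) gives $x^+=(0,-1)$ and $z^+=0$. The next iterate is $w=0$, with residual $\sqrt2$. This explains the two residuals in Theorem 3.1(ii) and the initial projection in Corollary 3.1.

## 6. Conclusion

Projecting both the point and the multipliers, as proposed in [18], has a stronger effect on the Fischer–Burmeister Newton method than preserving its rate. On an acute-angled polyhedron, every solved Newton system leads to an exactly complementary iterate. For monotone affine problems and proper Newton matrices, two consecutive small residuals then force termination within $n+1$ steps, with no regularity assumption. On every other polyhedron, termination fails already for a nondegenerate projection problem.

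The threshold $\varepsilon$ depends on the data, and we do not claim global convergence of the undamped iteration for merely monotone problems. The algorithm of [18] also mixes the projected Newton step with a gradient step, which can spoil exact complementarity. Corollary 3.1 avoids this difficulty. Whether the unmodified algorithm always terminates near a regular solution on an acute-angled polyhedron remains open.
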